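# Rounds versus Questions in the Optimization of Password Composition Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blocki, Komanduri, Procaccia and Sheffet showed that a near-optimal password composition policy built from $m$ positive rules can be found by sampling users' choices. Their algorithm runs up to $m$ user studies, one after another. We ask whether this wait is necessary, and whether follow-up questions can shorten it. Suppose there are $r$ rounds and each user answers at most $q$ questions in total. In the ranking model, against a constant number of guesses, we prove that $\mathrm{poly}(m,1/\epsilon)$ users suffice for every instance and every additive error $\epsilon$ if and only if $r(q+\log m)=\Omega(m)$. With one question per user, the number of rounds needed is therefore $\Theta(m/\log m)$. The lower bound uses an error of order $1/m^2$, and against a single guess it holds even for blacklists of individual passwords. In the normalization model, by contrast, one round and one question per user suffice.

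## 1. Introduction

Picture an administrator who has a list of candidate password rules and must decide which ones to switch on. She recruits volunteers, shows them a policy, and records the passwords they pick. One password is far too popular, so she drops the rules that allow it. Its users now move elsewhere, perhaps all to the same place, and she has to recruit again to find out.

This is the algorithm SampleAndEliminate of Blocki et al. [2013]. It finds a near-optimal combination of $m$ rules from few samples, but it may need $m$ consecutive studies. The same paper suggests a way to avoid the wait. Its procedure Reduce learns everything relevant about one user by asking her for up to $m$ passwords, each under a stricter policy than the last. A single round of such interviews is enough, but few volunteers would sit through one. We ask:

> *Can a near-optimal policy be found with few rounds and short interviews, if we are willing to recruit polynomially many users?*

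There is reason to hope so. Many policies can be tested in parallel. Moreover, all choices come from the same underlying preferences, so the tested policies carry information about the untested ones. We show that this information lets an administrator skip a logarithmic number of steps per round, and in the worst case no more.

### 1.1 Our Model

**Goal.** Following Blocki et al., we minimize the fraction of accounts that an attacker can open with $k$ guesses, up to an additive error $\epsilon$.

**Users and policies.** A policy allows the union of some of the $m$ given *positive rules*. In the *ranking model* each user picks her favorite allowed password. In the more restrictive *normalization model* she draws from a fixed distribution conditioned on the policy.

**Studies.** A question shows a user a policy and asks which password she would pick. We count the users $n$, the rounds $r$, and the questions per user $q$.

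### 1.2 Our Results

Our main result determines which budgets of rounds and questions are sufficient.

**Theorem 1.1.** *Fix $k\ge1$, and let $r=r(m)$ and $q=q(m)$ take values in $\{1,\dots,m\}$. In the ranking model with $m$ positive rules, the following are equivalent.*

1. *For all $m$ and $\epsilon\le 1/2$, a study with $r$ rounds, $q$ questions per user and $\mathrm{poly}(m,1/\epsilon)$ users finds a policy within $\epsilon$ of optimal, with probability at least $2/3$ on every instance.*
2. $r(q+\log m)=\Omega(m)$.

*For $k=1$ the equivalence also holds when the rules are singletons.*

**Table I.** Requirements for $\mathrm{poly}(m,1/\epsilon)$ users, with positive rules and constant $k$.

| | Ranking model (Thm 1.1) | Normalization model (Thm 5.1) |
|---|---|---|
| **One question per user** | $\Theta(m/\log m)$ rounds | 1 round |
| **One round** | $\Theta(m)$ questions | 1 question |
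| **In general** | $r(q+\log m)=\Omega(m)$ | any $r,q\ge 1$ |

Both directions are quantitative. Throughout the paper, logarithms are to base 2 and

$$\lambda=\log(1/\epsilon),\qquad K=\frac{m}{r(q+\lambda)} .$$

Thus $K$ measures how far the budget falls short. For constant $k$, we show that $\mathrm{poly}(m)\cdot(1/\epsilon)^{O(K+1)}$ users suffice (Theorem 3.4). If $K$ exceeds a large constant and $\epsilon\le\min\{2^{-24},r^{-2}\}$, then $(1/\epsilon)^{\Omega(\log K)}$ users are necessary (Theorem 4.1). For example, if $r(q+\log m)\le m^{0.99}$, then error $1/(2m^2)$ requires $m^{\Omega(\log m)}$ users.

Our algorithm hands each user a questionnaire that is fixed before she sees it. Our lower bounds allow adaptive interviews, repeat visits by the same user, and unlimited computation. So these abilities do not move the threshold. For positive rules, the lower bound also survives any multiplicative slack in the objective.

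### 1.3 Related Work

Blocki et al. [2013] introduced the optimization problem and the elimination idea on which our algorithm rests. Later work compares policies using an existing dataset together with an assumption about how users choose again [Johnson et al. 2020; Blocki and Liu 2021]. We know of no earlier lower bound on the number of rounds for this problem.

With singleton rules, the ranking model is a random utility model and the normalization model is a multinomial logit. Chierichetti et al. [2024] determine how large the offered sets must be in order to learn a random utility model. Chierichetti et al. [2026] learn multinomial logits non-adaptively, which covers the singleton case of Theorem 5.1. To handle overlapping rules we use the union estimator of Karp and Luby [1983].

Our lower bound builds on two earlier ideas. Halpern et al. [2024] hide a plurality winner by placing a random set of candidates at the top of each ranking and letting its parity decide what follows. Their queries have bounded size, whereas ours are unrestricted. We therefore hide the *location* of the parity, and make each parity protect the location of the next.

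The second idea is to force an algorithm to uncover one layer per round, which goes back at least to Nemirovski [1994]. Closest to us is the $\Omega(m/\log m)$ round lower bound of Chakrabarty et al. [2022] for minimizing a submodular function on $m$ elements. It also hides a small set in each layer. As they note, their layers decay geometrically in scale, so their instances can be approximated in $O(\log(1/\epsilon))$ rounds. Our layers all have the same scale, and they are realized by a distribution over rankings.

The extrapolation in our algorithm is a form of lossy population recovery [Dvir et al. 2012; Moitra and Saks 2013; Polyanskiy et al. 2017]. We use an explicit polynomial of the kind used for approximate inclusion-exclusion by Kahn et al. [1996].

## 2. A Model of User Studies

Let $\mathcal P$ be a finite set of passwords and let $R_1,\dots,R_m\subseteq\mathcal P$ be nonempty rules. A nonempty set $S\subseteq[m]$ defines the policy $\mathcal A_S=\bigcup_{j\in S}R_j$. With *singleton rules*, $|\mathcal P|=m$ and each password is its own rule, so a policy amounts to a blacklist.

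In the ranking model, a user is a ranking $\ell$ of $\mathcal P$ drawn from an unknown distribution $\mathcal D$. Under a policy $\mathcal A$ she picks $\ell(\mathcal A)$, her highest-ranked password in $\mathcal A$. We write $\Pr[w\mid\mathcal A]$ for the probability that $\ell(\mathcal A)=w$. Banning other passwords can only make $w$ more popular:

$$w\in\mathcal A'\subseteq\mathcal A\quad\Longrightarrow\quad \Pr[w\mid\mathcal A]\le\Pr[w\mid\mathcal A'].\tag{1}$$

In the normalization model, $\mathcal D$ is instead a distribution over $\mathcal P$ that gives every rule positive mass, and $\Pr[w\mid\mathcal A]=\mathcal D(w)/\mathcal D(\mathcal A)$ for $w\in\mathcal A$. Equation (1) holds here too.

Let $p(k,\mathcal A)$ be the largest total probability under $\mathcal A$ of a set of at most $k$ passwords. A set $S$ is a *$(c,\epsilon)$-approximation* if $p(k,\mathcal A_S)\le c\cdot p(k,\mathcal A_{S'})+\epsilon$ for all nonempty $S'\subseteq[m]$.

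An *$(n,r,q)$-study* is a randomized algorithm that knows the rules and has access to $n$ independent users.

- A *question* is a nonempty set $\mathcal A\subseteq\mathcal P$. A user with ranking $\ell$ answers $\ell(\mathcal A)$.
- At the start of each of $r$ *rounds*, the study uses everything it has seen to select users and to plan an interview for each. A question may depend on that user's earlier answers. It may not depend on what other users say in the same round.
- A user may take part in several rounds, but she answers at most $q$ questions in total.

At the end the study outputs a nonempty set $S$. A study is *simple* if every user takes part in one round, her questions are fixed before she answers any of them, and every question has the form $\mathcal A_S$.

To keep $n$ independent of $|\mathcal P|$ we use the Dvoretzky–Kiefer–Wolfowitz inequality [Massart 1990]. It states that the empirical distribution function of $s$ independent samples is uniformly within $\alpha$ of the true one, except with probability $2e^{-2s\alpha^2}$. Order a finite domain arbitrarily. A point mass is then a difference of two values of the distribution function, which gives the following.

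**Fact 2.1.** *Given $s$ independent samples from a distribution on a finite set, the empirical frequencies of all points are within $\alpha$ of their probabilities, except with probability $2e^{-s\alpha^2/2}$.*

## 3. Ranking Model: Sampling Algorithms

Our algorithm rests on two ideas. (1) *Looking ahead:* one round of random questions predicts users' choices under every policy obtained from the current one by dropping $O(q+\log(1/\epsilon))$ rules. (2) *Keep or ban:* a small search tree, in which rules are only ever dropped, contains a near-optimal policy.

### 3.1 Looking Ahead in One Round

We do not yet know which rules will be dropped, so we ask about sparse random sets of rules. Many of these sets will miss the dropped rules. We then extrapolate from a small random part of the remaining rules to all of them. The following lemma, proved in the appendix, does the extrapolation.

**Lemma 3.1.** *For all $\theta,\eta\in(0,1/2]$ there are an integer $M=O(\theta^{-1}\log(1/\eta))$, points $\zeta_0,\dots,\zeta_M\in[1-\theta,1]$ and real numbers $\gamma_0,\dots,\gamma_M$ such that*

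$$\sum_a\gamma_a=1,\qquad \Big|\sum_a\gamma_a\zeta_a^{\beta}\Big|\le\eta\ \text{ for all integers }\beta\ge1,\qquad \sum_a|\gamma_a|\le(1/\eta)^{O(1/\theta)}.$$

**Algorithm 1: LookAhead**

> **Input:** a nonempty set $S\subseteq[m]$, a range $t>0$, an accuracy $\eta$, a sample size $s$.
>
> **Initialize:** $\theta\gets\min\{\frac12,\frac{q+\log(1/\eta)}{16t}\}$ and $q'\gets\lceil q/2\rceil$. Take $M,\zeta_a,\gamma_a$ from Lemma 3.1 with parameters $\theta$ and $\eta/2$.
>
> **Sample:** For each $j\in S$ and $a\in\{0,\dots,M\}$, recruit a group of $s$ new users. For each of them draw independent sets $Q_1,\dots,Q_q\subseteq S$, including each index independently with probability $1-\zeta_a^{1/q'}$. Ask her the questions $\mathcal A_{Q_1\cup\{j\}},\dots,\mathcal A_{Q_q\cup\{j\}}$.
>
> **Estimate** (for $S'\subseteq S$ and $w\in\mathcal A_{S'}$)**:**
> 1. Call a user *usable* if at least $q'$ of her sets lie in $S'$. She *votes* for $w$ if she answered $w$ for each of the first $q'$ such sets.
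> 2. Let $j$ be the first index in $S'$ with $w\in R_j$. Let $\hat\pi_{j,a}(w)$ be the fraction of the usable users in group $(j,a)$ who vote for $w$, or $0$ if none is usable.
> 3. Return $\sum_a\gamma_a\hat\pi_{j,a}(w)$.

**Lemma 3.2.** *Let $\eta,\delta\in(0,1/2]$ and $\kappa=t/(q+\log(1/\eta))$. For a suitable $s$, Algorithm 1 uses $m^2(1/\eta)^{O(\kappa+1)}\log(1/\delta)$ users. With probability at least $1-\delta$, it estimates $\Pr[w\mid\mathcal A_{S'}]$ to within $\eta$ simultaneously for all nonempty $S'\subseteq S$ with $|S\setminus S'|<t$ and all $w\in\mathcal A_{S'}$.*

*Proof.* Fix such a set $S'$, an index $j\in S'$, and $a$.

We first show that a user in group $(j,a)$ is usable with probability at least $\eta$. Since $\zeta_a\ge1-\theta\ge4^{-\theta}$, each of her sets lies in $S'$ with probability at least $4^{-\theta t/q'}$. There are two cases.

- If $q\ge\log(1/\eta)$, then $\theta t\le q/8\le q'/4$. Each set lies in $S'$ with probability at least $1/2$, so she is usable with probability at least $1/2$.
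- If $q<\log(1/\eta)$, then $\theta t\le\frac18\log(1/\eta)$. Her first $q'$ sets all lie in $S'$ with probability at least $4^{-\theta t}\ge\eta$.

Next we bound the bias. Condition on which of a usable user's sets lie in $S'$, and let $Q$ be the union of the first $q'$ of these. Then $Q$ contains each index of $S'$ independently with probability $1-\zeta_a$, and $Q$ is independent of her ranking $\ell$. A password $w\in R_j$ is allowed by all of her questions. So she votes for $w$ exactly when $\ell(\mathcal A_{Q\cup\{j\}})=w$.

Let $\beta$ be the number of rules indexed by $S'$ that contain a password she prefers to $w$. She votes for $w$ exactly when $\ell(R_j)=w$ and $Q$ misses these $\beta$ rules. The probability of a vote for $w$ is therefore

$$\pi_{j,a}(w)=\mathbb E_\ell\big[\mathbf 1\{\ell(R_j)=w\}\,\zeta_a^{\beta}\big].$$

On the other hand,

$$\Pr[w\mid\mathcal A_{S'}]=\mathbb E_\ell\big[\mathbf 1\{\ell(R_j)=w\}\,\mathbf 1\{\beta=0\}\big].$$

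By Lemma 3.1, $\sum_a\gamma_a\pi_{j,a}(w)$ is within $\eta/2$ of $\Pr[w\mid\mathcal A_{S'}]$.

Finally we bound the sampling error. Let $\alpha=\eta/(2\sum_a|\gamma_a|)$. By a Chernoff bound, the group has at least $\eta s/2$ usable users, except with probability $e^{-\eta s/8}$. Given who is usable, the votes are independent and identically distributed, and each user votes for at most one password. By Fact 2.1, $|\hat\pi_{j,a}(w)-\pi_{j,a}(w)|\le\alpha$ for all $w\in R_j$, except with a further probability $2e^{-\eta s\alpha^2/4}$. When these bounds hold for every $a$, the sampling error of the estimate is at most $\eta/2$.

There are at most $2^m m(M+1)$ triples $(S',j,a)$. By a union bound, $s=O(\eta^{-1}\alpha^{-2}(m+\log(M/\delta)))$ suffices. The algorithm uses at most $m(M+1)s$ users and $1/\theta\le2+16\kappa$, which gives the stated bound. ∎

### 3.2 Positive Rules: Efficient Algorithm for Constant $k$

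The search below is a branching form of the algorithms IterativeElimination and GuessAndCheck of Blocki et al. The set $G$ holds the popular passwords that we have decided to tolerate.

**Algorithm 2: KeepOrBan**

> **Initialize:** a tree with root $([m],\emptyset)$.
>
> **For each** node $(S,G)$:
> 1. Obtain estimates of $\Pr[w\mid\mathcal A_S]$ for $w\in\mathcal A_S$. The node's *score* is the largest sum of at most $k$ of these estimates.
> 2. If no password in $\mathcal A_S\setminus G$ has a positive estimate, the node is a leaf. Otherwise *select* the password $w\in\mathcal A_S\setminus G$ with the largest estimate, and continue.
> 3. **Keep:** if $|G|<k$, add the child $(S,G\cup\{w\})$.
> 4. **Ban:** if $S'=\{j\in S: w\notin R_j\}$ is nonempty, add the child $(S',G)$.
>
> **Return** the set $S$ of a node with the smallest score.

**Lemma 3.3.** *The tree has at most $m(m+1)^k$ nodes. If all estimates are within $\eta$ of the truth, Algorithm 2 returns a $(1,4k\eta)$-approximation.*

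*Proof.* A node is determined by its path from the root, which has at most $m-1$ bans and at most $k$ keeps. The path is specified by its number of bans and, for each of $k$ possible keeps, by the number of bans before that keep or the fact that it is absent. This gives the bound on the size.

Let $S^*$ be optimal and write $\mathcal A^*=\mathcal A_{S^*}$. If $|\mathcal A^*|\le k$, then the optimum is $1$ and there is nothing to prove. Otherwise, let $G^*\subseteq\mathcal A^*$ consist of $k$ most popular passwords under $\mathcal A^*$, and let $\tau$ be the smallest of their probabilities.

Consider a deepest node $(S,G)$ with $S\supseteq S^*$ and $G\subseteq G^*$. One exists because the root has both properties. If this node selected a password in $G^*$, its keep child would exist and have both properties. If it selected a password outside $\mathcal A^*$, the same would be true of its ban child. So either it selected nothing, or it selected some $w\in\mathcal A^*\setminus G^*$. In the second case, (1) gives $\Pr[w\mid\mathcal A_S]\le\Pr[w\mid\mathcal A^*]\le\tau$. In both cases, every password outside $G$ has probability at most $\tau+2\eta$ under $\mathcal A_S$.

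Now take any set $W$ of at most $k$ passwords. By (1), each member of $W\cap G$ is at least as popular under $\mathcal A^*$ as under $\mathcal A_S$. The members of $W\setminus G$ can be matched to distinct members of $G^*\setminus(W\cap G)$, each of which has probability at least $\tau$ under $\mathcal A^*$. Hence $p(k,\mathcal A_S)\le p(k,\mathcal A^*)+2k\eta$. Every score is accurate to within $k\eta$, so returning the smallest score loses at most another $2k\eta$. ∎

**Theorem 3.4.** *Let $k,r,q\ge1$ and $\epsilon,\delta\in(0,1/2]$. In the ranking model with positive rules, there is a simple $(n,r,q)$-study with*

$$n\le(m+1)^{k+4}\,(4k/\epsilon)^{O(K+1)}\log(1/\delta)$$

*that returns a $(1,\epsilon)$-approximation with probability at least $1-\delta$.*

*Proof.* Run KeepOrBan with estimates from LookAhead. Use range $t=m/r$, accuracy $\eta=\epsilon/(4k)$, and failure probability $\delta/(m(m+1)^k)$ per call.

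In round 1, call LookAhead on $[m]$. Suppose that a node $(S,G)$ has a parent whose estimates came from a call on $S_0$. If $|S_0\setminus S|<t$, the node uses the same call. Otherwise it waits for the next round, when LookAhead is called on $S$. All waiting nodes are served in parallel.

A call in round $i$ is made on a nonempty set of size at most $m-(i-1)t$, so $i\le r$. There is at most one call per node, and every call uses new users. So all calls succeed with probability at least $1-\delta$, and then Lemma 3.3 applies. Since $\kappa\le K$, Lemma 3.2 gives the bound on $n$. ∎

A password that no user mentions has estimate zero and never needs to be examined. The study therefore makes only $\mathrm{poly}(n,q,m)$ arithmetic operations and membership queries to the rules.

## 4. Ranking Model: Lower Bounds

We now show that looking much further ahead is impossible.

**Theorem 4.1.** *Let $\epsilon\le2^{-24}$ and $K\ge100$, and consider either of the following settings in the ranking model.*

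*(a) We have $\epsilon\le1/r^2$, the values $k\ge1$ and $c\ge1$ are arbitrary, and the $m$ positive rules are those constructed in Section 4.2.*

*(b) We have $\epsilon\le1/(2m^2)$ and $k=c=1$, and the $m$ rules are singletons.*

*If an $(n,r,q)$-study returns a $(c,\epsilon)$-approximation with probability at least $1/3$ for every distribution over rankings, then*

$$n>\frac1{10}\Big(\frac K{100}\Big)^{\lambda/10}.$$

Both parts use the same construction, with parameters

$$d=\lfloor\lambda/4\rfloor,\quad x=\sqrt{K/100},\quad b=4q+\lceil10dx\rceil,\quad L=\lceil bx\rceil,\quad H=r+1,\quad \sigma=\frac{2^{-d}}{2d}.$$

Since $x\ge1$, we have $b\le11(q+d)x$ and $L\le12(q+d)x^2$. Since $\lambda\ge24$, we have $2\lambda\le2^{\lambda/4}$ and $d\ge\lambda/5$. It follows that

$$4HL\le m,\qquad L\ge10d,\qquad \sigma\ge4\sqrt\epsilon .\tag{2}$$

For the rest of the section, suppose that $n$ violates the bound of the theorem. Then $n\le x^{\lambda/5}/10\le x^d/10$.

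### 4.1 Parity Chains

Take disjoint ordered sets $Y_1,\dots,Y_H$ of size $L$, called *layers*, and let $Y$ be their union. The *secret* consists of independent, uniformly random $d$-element subsets $T_i\subseteq Y_i$. We write $T$ for their union and set $Y_0=T_0=\emptyset$.

A user of *level* $i\in\{0,\dots,r\}$ has two sets $B\subseteq Y_i$ and $C\subseteq Y_{i+1}$.

- At level $0$, $B=\emptyset$ and $C=Y_1\setminus T_1$.
- At level $i\ge1$, $C$ contains each element of $Y_{i+1}$ independently with probability $1/(2d)$. Given $C$, the set $B$ is uniformly random subject to one constraint: $|B\cap T_i|$ is odd if $C$ meets $T_{i+1}$, and even otherwise.

*Intuition:* At level $i\ge 1$, a study that knows $T_i$ can look at the users whose set $B$ misses $T_i$. Their sets $C$ all miss $T_{i+1}$, and this reveals $T_{i+1}$. A study that does not know $T_i$ sees too few bits of any one set $B$ to notice the constraint.

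**Claim 4.2.** *For a user of level $i$ and any fixed secret, the following hold.*

*(i) If $B\cap T_i=\emptyset$, then $C\cap T_{i+1}=\emptyset$.*

*(ii) For each $y\in Y_{i+1}\setminus T_{i+1}$, with probability at least $\sigma$ we have both $B\cap T_i=\emptyset$ and $y\in C$.*

*Proof.* Both parts are immediate at level $0$. For $i\ge1$, part (i) holds because zero is even. For part (ii), $C$ misses $T_{i+1}$ and contains $y$ with probability $(1-\frac1{2d})^d\frac1{2d}\ge\frac1{4d}$. Given this, $B\cap T_i$ is a uniformly random even subset of $T_i$, so it is empty with probability $2^{1-d}$. ∎

A *chain instance* assigns to each secret a distribution over rankings of the following form. A user first draws a *label* from a distribution that does not depend on the secret. The label may specify her entire ranking. Otherwise it specifies:

- a level $i$;
- distinct passwords $v_y$ for $y\in Y_i$;
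- for each possible set $C$, an order of $\mathcal P$ called the *tail*.

In this case she draws $(B,C)$ as above. She ranks the passwords $v_y$ with $y\in B$ first, in the order of $Y_i$. The remaining passwords follow in the order of her tail.

**Lemma 4.3.** *Let $n\le x^d/10$. Suppose an $(n,r,q)$-study is run on a chain instance with a random secret and then names an element of $Y_H$. This element lies in $T_H$ with probability at most $3/10$.*

*Proof.* A level-$i$ user can answer a question $\mathcal A$ by a *scan*. She goes in order through the elements $y\in Y_i$ with $v_y\in\mathcal A$ and reads the bit $\mathbf 1\{y\in B\}$. At the first $1$ she stops and answers $v_y$. If she finds no $1$, she answers with the first member of $\mathcal A$ in her tail.

*The real process.* Draw the following *base randomness* independently of the secret: the study's coins, all labels, the sets $C$ of users at levels $i\ge1$, and a tape of fair bits for each user. Generate each bit of $B$ when a scan first needs it, by taking the next bit of that user's tape. There is one exception. If the bit is the last ungenerated one in $T_i$, set it to satisfy the parity constraint. Given the secret and $C$, any collection of bits of $B$ that omits some element of $T_i$ is uniformly distributed. So this process has the correct law.

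*The ideal process.* Use the same secret and base randomness, but ignore the exception for level-$i$ users during rounds $1,\dots,i$. We claim that the following hold in this process for $h=1,\dots,r$.

- **(A)** Everything that happens in the first $h$ rounds is determined by the base randomness and $T_1,\dots,T_h$.
- **(B)** The set of bits generated for a level-$h$ user in the first $h$ rounds is determined by the base randomness and $T_1,\dots,T_{h-1}$.

We argue by induction on $h$. The interview plans for round $h$ are determined by the earlier rounds, and hence by the base randomness and $T_1,\dots,T_{h-1}$. In round $h$, a user of level at least $h$ answers using only her label, her set $C$, her tape and her previously generated bits. Her questions do not depend on the other interviews in that round. This proves (B). A user of level $i<h$ additionally uses only $T_i$ and $T_{i+1}$, and a user without a level uses only her label. This proves (A).

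By (A) with $h=r$, the element named in the ideal process is independent of $T_H$. It therefore lies in $T_H$ with probability $d/L\le1/10$.

*Comparing the processes.* The two processes agree unless, in the ideal process, some user of a level $i\ge1$ has all her bits in $T_i$ generated during the first $i$ rounds. Fix a user. Since $q\le b/4$, Hoeffding's inequality shows that the first $b$ bits of her tape contain fewer than $q$ ones with probability at most $e^{-b/8}\le e^{-dx}\le x^{-d}$.

Suppose they contain at least $q$ ones. A scan stops as soon as it generates a $1$, and she performs at most $q$ scans. So at most $b$ of her bits are generated in the first $i$ rounds. Condition on the base randomness and on $T_1,\dots,T_{i-1}$. By (B), this fixes the positions of these bits, while $T_i$ is still uniform. The positions cover $T_i$ with probability at most

$$\binom bd\Big/\binom Ld\le(b/L)^d\le x^{-d}.$$

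A union bound over the users shows that the processes differ with probability at most $2nx^{-d}\le2/10$. ∎

It remains to build chain instances in which every good policy reveals an element of $T_H$. By Lemma 4.3, the study then succeeds with probability at most $3/10$ for some secret, which proves Theorem 4.1.

### 4.2 Positive Rules: Lower Bound for Every $k$

*Proof of Theorem 4.1(a).* By (2) we may identify $Y$ with a subset of $[m]$. Let $J=\lceil4ck/\epsilon\rceil$. The passwords are as follows.

- For each $y\in Y$, the passwords $u_y$ and $v_{y,1},\dots,v_{y,J}$ belong to the rule $R_y$ only.
- The passwords $z_1,\dots,z_J$ and $w_0$ belong to every rule.

A user's label is a uniformly random pair $(i,a)\in\{0,\dots,r+1\}\times[J]$. If $i\le r$, she has level $i$. Her ranking begins as shown below and continues in a fixed order.

| Label | Beginning of the ranking |
|---|---|
| $(i,a)$ with $i\le r$ | $v_{y,a}$ for $y\in B$, then $u_y$ for $y\in C$, then $z_a$ |
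| $(r+1,a)$ | $v_{y,a}$ for $y\in Y_H$, then $w_0$ |

Each block is listed in the order of its layer. This is a chain instance.

Under the policy $\mathcal A_T$, Claim 4.2(i) shows that a user with label $(i,a)$ picks either $z_a$ or some $v_{y,a}$. So every password has probability at most $1/J$, and $p(k,\mathcal A_T)\le\epsilon/(4c)$. Now let $S$ be a $(c,\epsilon)$-approximation. Using (2) and $r+2\le3r\le3/\sqrt\epsilon$, we get

$$p(1,\mathcal A_S)\le p(k,\mathcal A_S)\le\frac{5\epsilon}4<\frac{4\epsilon}{3}\le\frac\sigma{r+2}.\tag{3}$$

We show by induction that $S\cap Y_i\subseteq T_i$ for all $i\le H$. This is trivial for $i=0$. Suppose it holds for $i$ but fails for $i+1$, and let $y$ be the first element of $(S\cap Y_{i+1})\setminus T_{i+1}$. Consider a level-$i$ user with $B\cap T_i=\emptyset$ and $y\in C$. Her entire first block is banned. By Claim 4.2(i) her set $C$ misses $T_{i+1}$, so $y$ is the first element of $C\cap S$. She therefore picks $u_y$. By Claim 4.2(ii) such users have probability at least $\sigma/(r+2)$, which contradicts (3).

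Finally, $S$ must meet $Y_H$. Otherwise $w_0$ would have probability at least $1/(r+2)$, again contradicting (3). So the first element of $S\cap Y_H$ lies in $T_H$, and Lemma 4.3 completes the proof. ∎

### 4.3 Singleton Rules: Lower Bound for $k=1$

With singleton rules we can no longer spread users over many private passwords. Instead we load passwords exactly to a common capacity, so that a small number of extra users overloads them.

*Proof of Theorem 4.1(b).* There are two passwords $u_y$ and $v_y$ for each $y\in Y$. The other $Z=m-2HL$ passwords are called *sinks*. By (2), $Z\ge2HL$.

Each ranking consists of a prefix, then the sinks in a uniformly random order, then the remaining passwords in a fixed order. The users have the following types, with probabilities proportional to their weights.

| Type | Weight | Prefix |
|---|---|---|
| First type, one for each $y\in Y$ | $2$ | $u_y,\ v_y$ |
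| Second type, one for each $y\in Y$ | $1$ | $v_y$ |
| Level $i$, for $0\le i\le r$ | $1$ | $v_y$ for $y\in B$, then $u_y$ for $y\in C$ |
| Filler | $F$ | empty |

The *load* of a password is the total weight of the users who pick it. Let $\mathcal A^*$ consist of the sinks and the passwords $u_y,v_y$ with $y\in T$. By Claim 4.2(i), the weight of the non-filler users who pick a sink under $\mathcal A^*$ is

$$3H(L-d)+\sum_{i=0}^r\Pr[B\cap T_i=\emptyset\text{ at level }i].$$

By symmetry this does not depend on the secret, and it is at most $4HL\le2Z$. Choose $F\ge0$ so that the sinks have total load exactly $2Z$ under $\mathcal A^*$. Since $F$ does not depend on the secret, we have a chain instance, in which the label consists of the type and the order of the sinks.

Under $\mathcal A^*$, every sink has load $2$. Each allowed $u_y$ has load $2$, because by Claim 4.2(i) no user with a level picks it. Each allowed $v_y$ has load at most $2$, since it is picked only by its second-type users and by users of a single level. The total weight $\mu$ therefore satisfies $2Z\le\mu\le2m$.

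Let $\mathcal A$ be a $(1,\epsilon)$-approximation. Every load under $\mathcal A$ is at most $2+\epsilon\mu\le2+2m\epsilon$. We have $2m\epsilon\le1/m<1/Z$ and $2m\epsilon\le\sqrt{2\epsilon}<\sigma$. So every load is less than $2+\min\{\sigma,1/Z\}$, and in particular less than $3$. We make three observations.

*Observation 1: $\mathcal A\subseteq\mathcal A^*$.* Suppose inductively that $v_y$ is banned for all $y\in Y_i\setminus T_i$, which is vacuous for $i=0$. Assume that $u_y$ is allowed for some $y\in Y_{i+1}\setminus T_{i+1}$, and take the first such $y$. By Claim 4.2, as in the previous proof, level-$i$ users of weight at least $\sigma$ pick $u_y$. Together with its first-type users, $u_y$ has load at least $2+\sigma$, a contradiction. So $u_y$ is banned for every $y\in Y_{i+1}\setminus T_{i+1}$. The corresponding $v_y$ is banned too, since otherwise it would have load at least $3$.

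*Observation 2: $\mathcal A$ contains a sink.* Otherwise $|\mathcal A|\le2Hd$ by Observation 1. Some load would then be at least $\mu/(2Hd)\ge2L/d\ge20$.

*Observation 3: $v_y\in\mathcal A$ for every $y\in T$.* By the first two observations, every user who picks a sink under $\mathcal A^*$ also picks one under $\mathcal A$. If $v_y$ were banned for some $y\in T$, its second-type users would join them. The sinks would have total load at least $2Z+1$, so one of them would have load at least $2+1/Z$.

Hence $\{y\in Y_H:v_y\in\mathcal A\}=T_H$, and Lemma 4.3 completes the proof. ∎

### 4.4 The Threshold

*Proof of Theorem 1.1.* Suppose that $r(q+\log m)=\Omega(m)$. Apply Theorem 3.4 with $\delta=1/3$ and error $\min\{\epsilon,1/m\}$. Then $K=O(1)$, so the number of users is polynomial in $m$ and $1/\epsilon$.

Conversely, suppose that $r(q+\log m)/m\to0$ along some sequence of values of $m$. Take $\epsilon=1/(2m^2)$, so that $2\log m\le\lambda\le3\log m$ for $m\ge2$. Then $K\to\infty$ along the sequence, and both parts of Theorem 4.1 apply for large $m$. They give $n>\frac1{10}m^{\frac15\log(K/100)}$, which is not bounded by any polynomial in $m$ and $1/\epsilon$. ∎

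## 5. Normalization Model: One Round Suffices

In the normalization model, banning a password does not change the relative popularity of the others. Comparing the rules in pairs then reveals everything we need.

**Theorem 5.1.** *Let $k\ge1$ and $\epsilon,\delta\in(0,1/2]$. In the normalization model with positive rules, there is a simple $(n,1,1)$-study with $n=O(k^2m^4(m+\log(1/\delta))/\epsilon^2)$ that returns a $(1,\epsilon)$-approximation with probability at least $1-\delta$.*

*Proof.* Let $\eta=\epsilon/(4k)$ and $\alpha=\eta/(60m)$. For each ordered pair $(i,j)\in[m]^2$, ask $s$ users the question $R_i\cup R_j$. Let $P_{ij}$ be the distribution of their answers and let $\hat P_{ij}$ be the empirical distribution. For $i\in S$, define

$$E_{S,i}=R_i\setminus\bigcup_{i'\in S,\ i'<i}R_{i'}.$$

Take $s=O((m+\log(1/\delta))/\alpha^2)$. By Hoeffding's inequality, Fact 2.1 and a union bound, the following holds with probability at least $1-\delta$. Every $\hat P_{ij}$ is within $\alpha$ of $P_{ij}$ on $R_j$, on every set $E_{S,i}$, and on every single password.

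Given $S$, choose $j\in S$ with $\hat P_{ij}(R_j)\ge1/3$ for all $i\in S$. Such an index exists, because the rule of largest mass in $S$ has $P_{ij}(R_j)\ge1/2$ for all $i\in S$. For the chosen $j$ we have $P_{ij}(R_j)\ge1/4$.

For any $E\subseteq R_i$,

$$\frac{\mathcal D(E)}{\mathcal D(R_j)}=\frac{P_{ij}(E)}{P_{ij}(R_j)}.$$

If $E$ is $E_{S,i}$ or a single password of $R_i$, the corresponding empirical ratio has error at most $3\alpha+12\alpha=15\alpha$.

The sets $E_{S,i}$ partition $\mathcal A_S$. Summing over them estimates $U=\mathcal D(\mathcal A_S)/\mathcal D(R_j)\ge1$ to within $15m\alpha$, so the estimate is at least $1/2$. For $w\in\mathcal A_S$, divide the estimate of $\mathcal D(w)/\mathcal D(R_j)$ by the estimate of $U$. This gives $\Pr[w\mid\mathcal A_S]$ to within $2(15\alpha+15m\alpha)\le\eta$.

We now have accurate estimates for every $S$. So KeepOrBan can run without further sampling, and Lemma 3.3 applies. ∎

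## 6. Discussion

**What the user model costs.** For constant $k$ and positive rules, both user models admit efficient optimization from polynomially many samples. They differ sharply once rounds are counted. With one question per user, the normalization model needs one round and the ranking model needs $\Theta(m/\log m)$. An administrator who runs a single short study is therefore relying on an assumption about how users replace banned passwords.

**Worst-case preferences.** Our hard distributions are artificial, and the constants in Theorem 4.1 say nothing about a list of a few dozen rules. The theorem shows that any asymptotically faster guarantee must use more about users than the fact that they have rankings.

**Open Questions.**

1. Beyond the threshold, we have not determined the number of users exactly. The exponent of $1/\epsilon$ lies between $\Omega(\log K)$ and $O(K)$. Which is right?
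2. Our lower bound requires $\epsilon\le1/r^2$. If $\epsilon$ is a fixed constant, can polynomially many users and one question each bring the number of rounds down to $\mathrm{polylog}(m)$?
3. Suppose that a panel of users answers one question in every round, so that $q=r$. Theorem 1.1 shows that $\Theta(\sqrt m)$ rounds would suffice if each user could give all $r$ answers in one sitting. For a panel it gives only the bounds $\Omega(\sqrt m)$ and $O(m/\log m)$. Does a panel help?

## Appendix A. Missing Proofs

**Reminder of Lemma 3.1.** *For all $\theta,\eta\in(0,1/2]$ there are an integer $M=O(\theta^{-1}\log(1/\eta))$, points $\zeta_0,\dots,\zeta_M\in[1-\theta,1]$ and real numbers $\gamma_0,\dots,\gamma_M$ such that $\sum_a\gamma_a=1$, $|\sum_a\gamma_a\zeta_a^\beta|\le\eta$ for all integers $\beta\ge1$, and $\sum_a|\gamma_a|\le(1/\eta)^{O(1/\theta)}$.*

*Proof of Lemma 3.1.* Set

$$h=\lceil\log(1/\eta)\rceil,\qquad g=\lceil22/\theta\rceil,\qquad M=gh,\qquad \omega=1-\theta/M,\qquad \zeta_a=\omega^a.$$

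By Bernoulli's inequality, $\zeta_a\ge1-\theta$ for $a\le M$.

Let $\mathsf T_g$ be the Chebyshev polynomial of degree $g$. It satisfies $|\mathsf T_g|\le1$ on $[-1,1]$, $\mathsf T_g(1)=1$ and $\mathsf T_g'(1)=g^2$. Hence

$$\phi(y)=\frac{1-\mathsf T_g(y)}{g^2(1-y)}$$

is a polynomial of degree $g-1$ with $\phi(1)=1$, and $0\le\phi(y)\le2/(g^2(1-y))$ on $[0,1)$. Define the numbers $\gamma_a$ by

$$\Phi(y)=\phi(y)^h\prod_{i=1}^h\frac{y-\omega^i}{1-\omega^i}=\sum_{a=0}^M\gamma_ay^a .$$

Then $\sum_a\gamma_a=\Phi(1)=1$ and $\sum_a\gamma_a\zeta_a^\beta=\Phi(\omega^\beta)$. The latter is zero for $1\le\beta\le h$.

For $i\le h$ we have $i\theta/M\le1$, and so $1-\omega^i\ge i\theta/(2M)$. Using $h!\ge(h/e)^h$, we get

$$\prod_{i=1}^h(1-\omega^i)\ge\Big(\frac\theta{2eg}\Big)^h.\tag{4}$$

Now let $\beta>h$ and $y=\omega^\beta$. Then $|y-\omega^i|\le1-y$ for every $i\le h$, so

$$|\Phi(y)|\le\Big(\frac2{g^2(1-y)}\Big)^h(1-y)^h\Big(\frac{2eg}\theta\Big)^h=\Big(\frac{4e}{g\theta}\Big)^h\le2^{-h}\le\eta .$$

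It remains to bound the coefficients. Let $\|\cdot\|$ denote the sum of the absolute values of a polynomial's coefficients. This norm is submultiplicative. The recurrence $\mathsf T_{g+1}=2y\mathsf T_g-\mathsf T_{g-1}$ gives $\|\mathsf T_g\|\le3^g$. The $g$ coefficients of $(1-\mathsf T_g(y))/(1-y)$ are partial sums of the coefficients of $1-\mathsf T_g$. Hence $\|\phi\|\le(1+3^g)/g\le3^g$. Each factor $y-\omega^i$ has norm at most $2$. Combining these bounds with (4),

$$\sum_a|\gamma_a|\le\Big(3^g\cdot\frac{4eg}\theta\Big)^h=2^{O(h/\theta)}=(1/\eta)^{O(1/\theta)}.\qquad∎$$
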